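\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf Equilibrium and socially optimal balking in an unobservable retrial queue with general vacations and $N$-policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu and Zhao classified the equilibrium arrival rates of an unobservable Markovian retrial queue with multiple vacations and the $N$-policy: at most two are positive. We study how far this classification extends beyond exponential distributions. Service and vacation times have finite second moments. The server's search time satisfies a condition that holds for all gamma and constant laws, and for every law whose mean is at most $2e^3$ mean service times. Let $\lambda$ be the potential arrival rate and $\nu$ the mean residual vacation time. We prove that there are at most two positive equilibria, and a unique social optimum whenever positive welfare is attainable, in each of the following cases: $N\le2$; $N\ge3$ and $\lambda\nu\le\frac14\sqrt{N/\ln N}$; the vacation law belongs to a class containing the exponential laws. For every $N\ge3$, however, suitable vacation laws produce arbitrarily many equilibria, even with exponential service and search times. The critical value of $\lambda\nu$, below which at most two positive equilibria can occur, is asymptotic to $\pi\sqrt{N/\ln N}$ as $N\to\infty$.
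\end{abstract}

\section{Introduction}

Customers who cannot see a queue decide whether to join it from the delay they expect, and this delay depends on how many others join. The economic analysis of such decisions goes back to Naor \cite{Naor} for observable queues and to Edelson and Hildebrand \cite{EH} for unobservable ones; see Hassin and Haviv \cite{HH}. Under the $N$-policy, additional customers cause congestion but also bring the server back sooner. The mean delay is then not monotone in the arrival rate, and several equilibria can coexist.

This paper asks how many there can be in a retrial queue whose server checks the threshold $N$ only at the end of a vacation. Wang, Liu and Zhao \cite{WLZ} studied this model with exponential service, search and vacation times. Their Theorem 4.2 lists the equilibrium arrival rates of the unobservable case, of which at most two are positive, and their Theorem 4.3 concerns the socially optimal rate. Exponential vacations are special here: by memorylessness, the time from the $N$th arrival to the server's return does not depend on the past. Periodic inspections, for example, do not have this property.

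Among earlier studies of the $N$-policy, Guo and Hassin \cite{GH} found multiple equilibria in the $M/M/1$ queue; Tian, Yue and Yue \cite{TYY} allowed general service times; Sun, Li and Cheng-Guo \cite{SLC} added exponential multiple vacations. For Markovian constant retrial queues, Economou and Kanta \cite{EK} analyzed the basic model; Wang, Zhang and Huang \cite{WZH} treated the $N$-policy; Zhang \cite{Zhang} and Sun and Wang \cite{SW} treated single and Bernoulli vacations; and joining strategies with both the $N$-policy and multiple vacations were studied further in \cite{WLZ2}. Economou, G\'omez-Corral and Kanta \cite{EGK} obtained equilibrium and optimal strategies for general service and vacation times, without retrials or a threshold. For customers who do not balk, Kella \cite{Kella} and Lee et al.\ \cite{Lee} analyzed the threshold policy with general vacations, and G\'omez-Corral \cite{GC} analyzed general retrial times.

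To our knowledge, the equilibria have not been classified when a threshold $N\ge2$ is combined with general vacations. We treat this case for service and vacation times with finite second moments, under condition (S) of Section~\ref{sec:model} on the search time. Write $\lambda$ for the potential arrival rate and $\nu$ for the mean residual vacation time. Let $\gamma_N$ be the supremum of the numbers $\gamma$ such that every such system with threshold $N$ and $\lambda\nu\le\gamma$ has at most two positive equilibrium rates. We prove that
\[
\gamma_1=\gamma_2=\infty,\qquad
\frac14\sqrt{\frac N{\ln N}}\le\gamma_N<\infty\quad(N\ge3),\qquad
\gamma_N\sim\pi\sqrt{\frac N{\ln N}}\quad(N\to\infty).
\]
Under the sufficient conditions behind these bounds, and also for a class of vacation laws with no restriction on $\lambda\nu$, we identify all positive equilibria and the social optimum. This covers the unobservable model of \cite{WLZ} for all parameter values, and we correct the mean sojourn time used there. In the other direction, the number of equilibria is unbounded for each fixed $N\ge3$.

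Section~\ref{sec:model} sets up the model. Section~\ref{sec:W} derives the mean sojourn time and conditions for its convexity. Section~\ref{sec:un} gives the equilibrium and optimal strategies. Section~\ref{sec:sharp} proves the sharpness results, and Section~\ref{sec:end} concludes.

\section{Model description}\label{sec:model}

Potential customers form a Poisson process of rate $\lambda$. A joining customer is served at once if the server is idle, and otherwise enters a first-come, first-served orbit. After a service that leaves the orbit nonempty, the server is idle and starts a fresh search, of duration $S$, for the customer at its head. If a new customer joins first, the search is abandoned and that customer is served. When the system empties, the server takes successive vacations until one of them ends with at least $N$ customers in the orbit, and then starts a search.

Service times $B$, search times $S\ge0$ and vacation times $V>0$ form independent i.i.d.\ sequences, independent of the arrivals. Throughout, $E[S]<\infty$ and the quantities
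\[
\beta_1=E[B],\qquad \beta_2=E[B^2],\qquad m=E[V],\qquad \nu=\frac{E[V^2]}{2m}
\]
are positive and finite. Put $\alpha(x)=E[e^{-xS}]$ and $v(s)=E[e^{-sV}]$. In \cite{WLZ}, the times $B,S,V$ are exponential with rates $\mu,\theta,\xi$.

Service is worth $R>0$, and time in the system costs $C>0$ per unit. Customers observe nothing and join with a common probability $q$, so the effective arrival rate is $x=\lambda q$. Let $W(x)$ be the stationary mean sojourn time, with $W(x)=\infty$ if the system is unstable. A rate $x\in(0,\lambda]$ is a \emph{positive equilibrium} if $CW(x)=R$, or if $x=\lambda$ and $CW(\lambda)\le R$. The social welfare per time unit is
\[
\Phi(x)=x\,(R-CW(x)),\qquad \Phi(0)=0.
\]
Write $\rho=x\beta_1$, let $\Lambda$ be the unique root of $\alpha(x)=x\beta_1$, and put $J=(0,\lambda]\cap(0,\Lambda)$. Let
$U(t)=\sum_{n\ge0}P(V_1+\dots+V_n\le t)$ be the renewal function of the vacations. The measure $U(dt)$ includes a unit atom at $0$.

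\medskip\noindent\textbf{Condition (S).} At least one of the following holds:
\begin{itemize}
\item[(S1)] $E[S]\le 2e^3\beta_1$, where $2e^3\approx40.17$;
\item[(S2)] $S$ has a nonincreasing density on $(0,\infty)$;
\item[(S3)] $1/\alpha$ is convex.
\end{itemize}
Gamma laws satisfy (S2) if the shape is at most one and (S3) otherwise. Constants satisfy (S3).

\medskip\noindent\textbf{Condition (V).} At least one of the following holds:
\begin{itemize}
\item[(V1)] $N\le2$;
\item[(V2)] $U(t)=1+\int_0^tu(s)\,ds$, where $tu(t)$ is nondecreasing and $tu(t)\le U(t)$;
\item[(V3)] $N\ge3$ and $\lambda\nu\le\frac14\sqrt{N/\ln N}$;
\item[(V4)] for some $c\in(0,\pi)$, $N\ge N_0(c)$ and $\lambda\nu\le c\sqrt{N/\ln N}$.
\end{itemize}
Here $N_0(c)\ge3$ depends only on $c$ and is supplied by Theorem~\ref{t:h}. Condition (V2) holds for exponential vacations, where $u=\xi$, and for Erlang-2 vacations with phase rate $\xi$, where $u(t)=\frac\xi2(1-e^{-2\xi t})$.

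\section{The mean sojourn time}\label{sec:W}

Let $p_j(t)=e^{-t}t^j/j!$ for $t\ge0$, and let $\Gamma_j$ be a gamma variable with density $p_{j-1}$. Define
\begin{equation}\label{e:def}
u_j=\int p_j(xt)\,U(dt),\quad M_j=\sum_{i<j}u_i=E[U(\Gamma_j/x)],\quad M=M_N,\quad D=\sum_{j=1}^{N-1}M_j,
\end{equation}
so that $\sum_ju_jz^j=1/(1-v(x-xz))$, and put
\begin{equation}\label{e:h}
h(x)=\frac{\sum_{j<N}ju_j}{xM}=\frac1x\Bigl(N-1-\frac DM\Bigr).
\end{equation}
By Wald's identity, $g(t)=mU(t)-t$ is the mean overshoot of the renewal process over $t\ge0$. Lorden's inequality \cite{Lorden} states that this mean is at most $E[V^2]/E[V]$. Thus
\begin{equation}\label{e:lorden}
0\le g\le2\nu,\qquad j\le xmM_j\le j+2x\nu .
\end{equation}

The first theorem is a stochastic decomposition in the sense of Fuhrmann and Cooper \cite{FC}. Its two components are familiar from \cite{GC} and \cite{Kella,Lee}; we include the short proof.

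\begin{theorem}\label{t:W}
The system is stable if and only if $x<\Lambda$. For $0<x<\Lambda$,
\begin{equation}\label{e:W}
W(x)=W_0(x)+\nu+h(x),\qquad
W_0(x)=\beta_1+\frac{1-\alpha}{x}+\frac{\beta_1(1-\alpha)+x\beta_2/2}{\alpha-\rho}.
\end{equation}
Moreover $W(\Lambda-)=\infty$, and $W(0+)=\infty$ if $N\ge2$.
\end{theorem}

\begin{proof}
Let $Y$ count the arrivals from the start of a search to the next departure. It is the independent sum of a Bernoulli variable with mean $1-\alpha$ and the number of arrivals in a service. Hence
\[
E[Y]=1-\alpha+\rho,\qquad E[Y(Y-1)]=2(1-\alpha)\rho+x^2\beta_2 .
\]
Let $Z_n$ count the arrivals in the first $n$ vacations, and let $K$ be the first value of $Z_n$ that is at least $N$. Write $Y(z)$ and $K(z)$ for the generating functions. Taking expectations in
$z^K-1=\sum_{n\ge0}(z^{Z_{n+1}}-z^{Z_n})1\{Z_n<N\}$ gives
\[
1-K(z)=\bigl(1-v(x-xz)\bigr)\sum_{j<N}u_jz^j .
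\]
Therefore $E[K]<\infty$ and $E[K(K-1)]/(2E[K])=x\nu+xh(x)$.

At departures, the number in the system moves from $n\ge1$ to $n-1+Y$, and from $0$ to $K-1+Y$. This chain is positive recurrent exactly when $E[Y]<1$, that is, $x<\Lambda$. Its stationary generating function is then
\[
\frac{1-E[Y]}{E[K]}\cdot\frac{Y(z)(1-K(z))}{Y(z)-z},
\quad\text{with mean}\quad
E[Y]+\frac{E[Y(Y-1)]}{2(1-E[Y])}+\frac{E[K(K-1)]}{2E[K]} .
\]
Customers arrive and leave singly and Poisson arrivals see time averages, so this is also the time-average number in the system. Little's law gives \eqref{e:W}. Clearly $W(\Lambda-)=\infty$. By \eqref{e:h} and \eqref{e:lorden}, $xh(x)\to(N-1)/2$ as $x\downarrow0$.
\end{proof}

\begin{remark}
In the Markovian model the stability condition is $x(x+\theta)<\theta\mu$, and
\begin{equation}\label{e:markov}
W(x)=\frac1{x+\theta}+\frac{x+\theta}{\theta\mu-x(x+\theta)}+\frac1\xi+\frac{N(N-1)\xi}{2x(x+N\xi)} .
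\end{equation}
The expression in Section 4.1 of the arXiv version of \cite{WLZ} is different. It is finite for all $0<x<\mu$, including unstable rates, and should be replaced by \eqref{e:markov}. The proofs of Theorems 4.2 and 4.3 there use that expression, and we do not rely on them.
\end{remark}

\subsection{Service and search times}

\begin{theorem}\label{t:W0}
Under (S), $W_0''>0$ on $(0,\Lambda)$.
\end{theorem}

\begin{proof}
Put $d=\alpha-\rho>0$ and write $W_0=\beta_1+G_1+\frac12\beta_2G_2$, where
\[
G_1=\frac{1-\alpha}x+\beta_1\frac{1-\alpha}d,\qquad G_2=\frac xd .
\]
We show that $G_1''\ge0$ and $G_2''>0$.

Suppose first that (S3) holds. Then $F=\rho/\alpha<1$ is convex with $F'>0$, so $G_2=\beta_1^{-1}F/(1-F)$ has a positive second derivative. The function $(1-\alpha)/x=\int_0^\infty e^{-xt}P(S>t)\,dt$ is convex. So is $(1-\alpha)/d=(1/\alpha-1)/(1-F)$, a product of nonnegative, nondecreasing convex functions.

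For the other two cases put $a_j=E[p_j(xS)]$, $A=\sum_{j\ge3}a_j$ and $b=a_1+\rho$. We claim that $a_2\le b$. Under (S1), since $\max_{y\ge0}(y/2-1)e^{-y}=1/(2e^3)$, we have $a_2-a_1\le xE[S]/(2e^3)\le\rho$. Under (S2), with density $f_S$, the sequence $a_j=x^{-1}E[f_S(\Gamma_{j+1}/x)]$ is nonincreasing. This proves the claim.

From $x\alpha'=-a_1$ and $x^2\alpha''=2a_2$ we obtain
\begin{equation}\label{e:G2}
\frac x2G_2''=\frac{b-a_2}{d^2}+\frac{b^2}{d^3},
\end{equation}
which is positive. Using $(1-\alpha)/d=(1-\rho)/d-1$, we also obtain
\[
\frac{x^3}2G_1''=A+\frac\rho{d^2}\Bigl[(1-\rho)\Bigl(\frac{b^2}d-a_2\Bigr)-\rho b\Bigr].
\]
Set $t=d/b$. Note that $1-\rho=d+(1-\alpha)$ and $1-\alpha=a_1+a_2+A$, and that $a_1,a_2,\rho\le b$. In particular $(1-\alpha)a_2/b\le2a_2+A$. It follows that
\begin{align*}
\frac{td^2}{\rho b}\cdot\frac{x^3}2G_1''
&=At^3\frac b\rho+a_1t+(1-\alpha)-a_2t^2-t\,\frac{(1-\alpha)a_2}b\\
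&\ge A(t^3-t+1)+a_1(t+1)-a_2(t^2+2t-1).
\end{align*}
The Cauchy--Schwarz inequality gives $a_2^2\le\frac32a_1a_3\le\frac32a_1A$. Since $t^3-t+1>0$, the first two terms in the last line therefore sum to at least $a_2\sqrt{\frac83(t^3-t+1)(t+1)}$. This dominates the third term, because
\[
8(t^3-t+1)(t+1)-3(t^2+2t-1)^2=(2t^2-2t-1)^2+(t^2-2)^2+2t(2t^2-5t+4)>0 .\qedhere
\]
\end{proof}

\subsection{Vacation times}

We first reduce the convexity of $h$ to an inequality for the sequence $(u_j)$.

\begin{lemma}\label{l:Q}
For $N\ge2$,
\begin{align}
h'(x)&=-\frac{Nu_ND}{x^2M^2}<0,\label{e:hprime}\\
\frac{xh''(x)}{|h'(x)|}&=Q:=(N+1)\frac{u_{N+1}-u_N}{u_N}+2+\frac{(N-1)M}D-\frac{2Nu_N}M .\label{e:Q}
\end{align}
\end{lemma}

\begin{proof}
Differentiating \eqref{e:def} gives $xu_j'=ju_j-(j+1)u_{j+1}$. Hence $xM_j'=-ju_j$ and $xD'=D-(N-1)M$. Now \eqref{e:h} gives \eqref{e:hprime}, and logarithmic differentiation of \eqref{e:hprime} gives \eqref{e:Q}.
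\end{proof}

\begin{lemma}\label{l:ker}
If $0\le\varphi\le L$ on $[0,\infty)$ and $1\le l\le n$, then
$\bigl|\int_0^\infty p_n^{(l)}\varphi\,dt\bigr|\le\frac L2\binom nl^{-1/2}$.
\end{lemma}

\begin{proof}
Since $\int_0^\infty p_n^{(l)}=0$, we may replace $\varphi$ by $\varphi-L/2$. By Rodrigues' formula, $p_n^{(l)}(t)=\frac{l!}{n!}t^{n-l}e^{-t}P(t)$, where the Laguerre polynomial $P=L_l^{(n-l)}$ satisfies $\int_0^\infty t^{n-l}e^{-t}P^2\,dt=n!/l!$ \cite[Section 5.1]{Szego}. The Cauchy--Schwarz inequality gives $\|p_n^{(l)}\|_1\le\binom nl^{-1/2}$.
\end{proof}

\begin{theorem}\label{t:h}
There are numbers $N_0(c)$, $0<c<\pi$, depending only on $c$, such that (V) implies $h''\ge0$ on $(0,\lambda]$.
\end{theorem}

\begin{proof}
\emph{Case 1: (V1).} For $N=1$ we have $h=0$. For $N=2$ we have $h=1/(x+y)$, where
\[
\frac1{y(x)}=\frac{-v'(x)}{1-v(x)}=\sum_{k\ge0}(-v'(x))\,v(x)^k .
\]
This is the Laplace transform of a positive measure, so it is decreasing and log-convex. Thus $y'\ge0$ and $yy''\le y'^2$. Also $x\le y$, because $te^{-t}\le1-e^{-t}$. Consequently
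\[
(x+y)^3h''=2(1+y')^2-(x+y)y''\ge2(1+y')^2-2y'^2>0 .
\]

\emph{Case 2: (V2).} We may assume $N\ge3$. For $j\ge1$ we have $ju_j=E[(\Gamma_j/x)\,u(\Gamma_j/x)]$. Hence $(N+1)u_{N+1}\ge Nu_N$ and $Nu_N\le M$. Since $D\le(N-1)M$, we get $Q\ge-1+2+1-2=0$.

\smallskip
\emph{Preparation for Cases 3 and 4.} The number $Q$ depends only on $N$ and the law of $xV$. We therefore replace $V$ by $xV$ and take $x=1$; the assumed bound on $\lambda\nu$ becomes a bound on $\nu$. Put $w=mu_N$ and $\delta=m(u_{N+1}-u_N)$. From $mM_j=j+\int p_{j-1}g$ and $p_j'=p_{j-1}-p_j$,
\[
w=1-\int_0^\infty p_N'g\,dt,\qquad \delta=\int_0^\infty p_{N+1}''g\,dt .
\]
Lemma~\ref{l:ker}, \eqref{e:lorden} and \eqref{e:Q} yield
\begin{equation}\label{e:wQ}
|w-1|\le\frac\nu{\sqrt N},\qquad
wQ\ge(N+1)\delta+w\Bigl(2+\frac2{1+4\nu/N}-2w\Bigr).
\end{equation}
The residual vacation has density $f(t)=P(V>t)/m$, mean $\nu$, and Laplace transform $r(s)=(1-v(s))/(ms)$. Let a tilde denote the Laplace transform and $[z^n]$ the coefficient of $z^n$. Then
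\begin{equation}\label{e:r}
\tilde g(s)=\frac1{s^2}\Bigl(\frac1{r(s)}-1\Bigr)\quad(\operatorname{Re}s>0),\qquad
\delta=[z^{N+1}]\frac1{r(1-z)} .
\end{equation}

\emph{Case 3: (V3).} Here $\nu/\sqrt N<0.24$ and $4\nu/N<0.551$. The last term in \eqref{e:wQ} is therefore at least $w(3.289-2w)$, which exceeds $1$ for $0.76\le w\le1.24$. It suffices to show that $(N+1)|\delta|\le1$.

Put $s=1-z$, $r=r(s)$, $l=\lfloor\ln N\rfloor$ and $\varepsilon_j=\nu^j\binom Nj^{-1/2}$. We estimate the coefficient of $z^{N+1}$ in each term of
\[
\frac1r=\sum_{i=0}^{l-1}(1-r)^i+\frac{(1-r)^l}r .
\]
Since $e^{-st}=\sum_np_n(t)z^n$, every bounded $\varphi$ satisfies
$[z^n]\,s^j\tilde\varphi(s)=(-1)^j\int p_n^{(j)}\varphi$. Also $1-r=s\tilde k$, where $k(t)=\int_t^\infty f$ has integral $\nu$. Markov's inequality gives $tf(t)\le1$ and $t^2f(t)\le2\nu$.

The term $i=0$ contributes nothing. For $i=1$,
\[
0\le(N+1)[z^{N+1}]\,r=\frac1N\int_0^\infty p_{N-1}(t)\,t^2f(t)\,dt\le\frac{2\nu}N .
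\]
For $2\le i<l$, differentiation in $z$ gives
\[
(N+1)[z^{N+1}](1-r)^i=-i\,[z^N]\,s^{i-1}\tilde\varphi(s),\qquad \varphi=k^{*(i-1)}*(tf).
\]
As $0\le\varphi\le\nu^{i-1}$, Lemma~\ref{l:ker} bounds its absolute value by $i\varepsilon_{i-1}/2$. Finally, by \eqref{e:r} the remainder equals $s^{l+1}\tilde\varphi(s)$ with $\varphi=k^{*(l-1)}*g$ and $0\le\varphi\le2\nu^l$. Its coefficient is thus at most $\nu^l\binom{N+1}{l+1}^{-1/2}$ in absolute value. Altogether,
\begin{equation}\label{e:delta}
(N+1)|\delta|\le\frac{2\nu}N\,1\{l\ge2\}+\frac12\sum_{i=2}^{l-1}i\varepsilon_{i-1}+\sqrt{(N+1)(l+1)}\;\varepsilon_l .
\end{equation}

If $l=1$, then $N\le7$ and the right side is at most $4\varepsilon_1<0.96$. If $l\ge2$, then $N\ge8$, $2\nu/N<0.13$ and $(l-1)/N\le1/8$. For $1\le j\le l$ this gives
\[
\frac{\varepsilon_j}{\varepsilon_{j-1}}=\nu\sqrt{\frac j{N-j+1}}\le\frac14\sqrt{\frac87}<0.27 .
\]
For $l=2$ we have $N\le20$, and \eqref{e:delta} is at most $0.13+\sqrt{63}\,(0.27)^2<0.71$. For $l\ge3$ the middle term is at most $\frac12(0.73^{-2}-1)<0.44$. The last term is at most $\sqrt{(e^{l+1}+1)(l+1)}\,(0.27)^l$, which decreases in $l$ and is below $0.30$ at $l=3$. The total is below $0.87$. Hence $Q>0$ for every $N\ge3$.

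\smallskip
\emph{Case 4: (V4).} Fix $c<\pi$, and put $\gamma=c\sqrt{N/\ln N}$ and $n=N+1$. All estimates below are uniform over vacation laws with $\nu\le\gamma$. By \eqref{e:wQ}, $wQ\ge n\delta+2-o(1)$ as $N\to\infty$. It suffices to prove that $n\delta\to0$.

Choose $c<c_1<c_2<c_3<\pi$. Extend $f$, $g$ and $p_n$ by zero to $t<0$, and write $\hat\varphi(\omega)=\int e^{i\omega t}\varphi(t)\,dt$. We first show that $\hat f$ stays away from zero at low frequencies. There is a constant $\kappa>0$, depending only on $c_3$, such that
\begin{equation}\label{e:trig}
\sin y+\kappa(1-\cos y)\ge y-\frac{y^2}{2c_3}\qquad(y\ge0).
\end{equation}
Indeed, on $(0,c_3+\pi]$ we have $\sin y\ge y-y^2$, and $(1-\cos y)/y^2$ has a positive lower bound. On $[c_3+\pi,\infty)$ the right side is at most a fixed negative number, while the left side is at least $\kappa-\sqrt{\kappa^2+1}$, which tends to $0$ as $\kappa\to\infty$.

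Let $V^*$ have the length-biased law of $V$, so that $E[V^*]=2\nu$ and
$\hat f(\omega)=E[(e^{i\omega V^*}-1)/(i\omega V^*)]$. Divide \eqref{e:trig} by $y$, put $y=\omega V^*$ with $\omega>0$, and take expectations. This gives $\operatorname{Re}\hat f+\kappa\operatorname{Im}\hat f\ge1-\omega\nu/c_3$. By symmetry,
\begin{equation}\label{e:zerofree}
|\hat f(\omega)|\ge\frac{1-c_2/c_3}{1+\kappa}\qquad(|\omega|\le c_2/\gamma).
\end{equation}

We now split by frequency, as is customary in Fourier proofs of renewal theorems. Fix a smooth even function $\chi$ that equals $1$ on $[-c_1,c_1]$ and vanishes outside $[-c_2,c_2]$. Write $p_n''=\varphi_1+\varphi_2$, where
\[
\hat\varphi_1(\omega)=-\omega^2\chi(\gamma\omega)(1-i\omega)^{-n-1},\qquad
\hat\varphi_2(\omega)=-\omega^2\bigl(1-\chi(\gamma\omega)\bigr)(1-i\omega)^{-n-1}.
\]
Then $\delta=\int\varphi_1g+\int\varphi_2g$.

For the first integral, apply Parseval's identity to $\varphi_1$ and $e^{-\sigma t}g(t)$, and let $\sigma\downarrow0$. We have $|\omega^2/(\sigma-i\omega)^2|\le1$, and $r(\sigma-i\omega)\to\hat f(\omega)$ uniformly in $\omega$. So \eqref{e:r}, \eqref{e:zerofree} and dominated convergence give
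\[
\int\varphi_1g\,dt=\frac1{2\pi}\int(1+i\omega)^{-n-1}G(\omega)\,d\omega,\qquad
G(\omega)=\chi(\gamma\omega)\Bigl(\frac1{\hat f(\omega)}-1\Bigr).
\]
Since $|\hat f'|\le\nu\le\gamma$, \eqref{e:zerofree} implies $|G'|=O(\gamma)$. An integration by parts yields
\[
n\Bigl|\int\varphi_1g\,dt\Bigr|\le O(\gamma)\int(1+\omega^2)^{-n/2}d\omega=O(\gamma/\sqrt n)\to0 .
\]

For the second integral, put $H(\omega)=e^{-i(n+1)\omega}\hat\varphi_2(\omega)$. The Cauchy--Schwarz inequality with weight $1+(t-n-1)^2/\gamma^2$, followed by Plancherel's identity, gives
\[
\|\varphi_2\|_1^2\le\frac\gamma2\int\bigl(|H|^2+\gamma^{-2}|H'|^2\bigr)\,d\omega .
\]
The logarithmic derivative of $e^{-i(n+1)\omega}(1-i\omega)^{-n-1}$ is $-(n+1)\omega/(1-i\omega)$, and $n/\gamma^2=O(\ln N)$. With $y=\gamma\omega$, the function $H$ vanishes for $|y|<c_1$, and elsewhere
\[
|H|+|H'|/\gamma\le O(\gamma^{-2}\ln N)\,|y|^3(1+y^2/\gamma^2)^{-n/2}.
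\]
For large $N$ and $|y|\ge c_1$, Bernoulli's inequality gives
\[
(1+y^2/\gamma^2)^{-n}\le(1+c_1^2/\gamma^2)^{-(n-4\gamma^2)}(1+y^2)^{-4}=N^{-c_1^2/c^2+o(1)}(1+y^2)^{-4}.
\]
Hence $\|\varphi_2\|_1\le\gamma^{-2}N^{-c_1^2/(2c^2)+o(1)}$. Since $0\le g\le2\gamma$ and $c_1>c$,
\[
n\Bigl|\int\varphi_2g\,dt\Bigr|\le N^{1/2-c_1^2/(2c^2)+o(1)}\to0 .
\]
Thus $Q>0$ for all $N$ beyond a bound $N_0(c)$.
\end{proof}

\section{Strategies in the unobservable case}\label{sec:un}

\subsection{Equilibrium}

The next theorem extends Theorem 4.2 of \cite{WLZ}.

\begin{theorem}\label{t:eq}
Assume (S) and (V). Then $W$ is strictly convex on $J$. Let $I=\{x\in J:CW(x)\le R\}$.
\begin{itemize}
\item[(i)] If $I$ is empty, there is no positive equilibrium.
\item[(ii)] Otherwise $I$ is an interval with endpoints $x_-\le x_+$, and the positive equilibria are exactly the positive members of $\{x_-,x_+\}$.
\item[(iii)] If $N\ge2$, the number of positive equilibria is $0$, $1$ or $2$ according as $R$ is less than, equal to, or greater than $C\min_JW$.
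\end{itemize}
\end{theorem}

\begin{proof}
Strict convexity follows from Theorems \ref{t:W}, \ref{t:W0} and \ref{t:h}. Every positive equilibrium lies in $I$, which proves (i).

If $I$ is nonempty, it is an interval, and $CW<R$ on $(x_-,x_+)$ by strict convexity. Points of this open interval are below $\lambda$, so they are not equilibria. Since $W(\Lambda-)=\infty$, we have $x_+\in I$, and either $x_+=\lambda$ or $CW(x_+)=R$. If $x_->0$, continuity gives $CW(x_-)=R$. This proves (ii).

For $N\ge2$ we have $W(0+)=\infty$. Hence $x_->0$ whenever $I$ is nonempty, and $W$ has a unique minimizer on $J$. This gives (iii).
\end{proof}

\subsection{Social optimization}

The welfare need not be concave, even in the Markovian model. There \eqref{e:markov} gives
\begin{equation}\label{e:slope}
W_0'(0+)=\frac1{\mu^2}+\frac1{\theta\mu}-\frac1{\theta^2},
\end{equation}
so $\Phi''(0+)=-2CW_0'(0+)>0$ when $N=1$ and $\mu\ge2\theta$. Log-concavity takes its place in the following counterpart of Theorem 4.3 of \cite{WLZ}.

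\begin{theorem}\label{t:soc}
Assume (S) and (V).
\begin{itemize}
\item[(i)] If $R\le C\inf_JW$, then $x=0$ is socially optimal.
\item[(ii)] Otherwise the socially optimal rate $x^*$ is unique, and $x_-<x^*\le x_+$. The derivative $\Phi'$ has at most one zero in $(x_-,x_+)$. If this zero exists it is $x^*$; if not, $x^*=x_+=\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), $\Phi\le0=\Phi(0)$. In case (ii), $\Phi>0$ on $(x_-,x_+)$, $\Phi\le0$ outside $I$, and $\Phi(x)\to0$ as $x\downarrow x_-$. By Theorem~\ref{t:eq}, $\ln\Phi=\ln x+\ln(R-CW)$ is strictly concave on $(x_-,x_+)$. So $\Phi'$ has at most one zero there, and such a zero is the unique maximizer. If there is none, $\Phi$ increases strictly up to $x_+$. Then $CW(x_+)<R$, which forces $x_+=\lambda$.
\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{The role of the vacation time}

First we show that the bound $N\le2$ in (V1) cannot be raised.

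\begin{theorem}\label{t:many}
Fix $N\ge3$, $\lambda$, $C$, and exponential service and search times with $\theta\ge\mu$. For every $k$ there are a finitely supported vacation law and a reward $R$ for which the system has at least $k$ positive equilibria.
\end{theorem}

\begin{proof}
By \eqref{e:slope}, $\eta=W_0'(0+)>0$. Let $F$ be a finitely supported measure on $(0,\infty)$ with total mass $|F|<1/2$. The measure $U_F=\sum_{n\ge0}F^{*n}$ has mass less than $2$ and finite moments of all orders. Define $h_F$ by \eqref{e:def} and \eqref{e:h} with $U_F$ in place of $U$. Then $h_F(0+)=\int tF(dt)/(1-|F|)$. The identity in \eqref{e:hprime} still holds, with $1\le M\le2$ and $N-1\le D\le(N-1)M$. Therefore
\begin{equation}\label{e:twosided}
\frac14\int t^2p_{N-2}(xt)\,F(dt)\le-h_F'(x)\le\int t^2p_{N-2}(xt)\,U_F(dt).
\end{equation}
Put
\[
\Delta_F(x)=W_0(x)-W_0(0+)+h_F(x)-h_F(0+).
\]
Because $N\ge3$, the upper bound in \eqref{e:twosided} tends to $0$ as $x\downarrow0$. Hence $\Delta_F(x)>0$ for all small $x>0$.

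Choose $L$ with $L\int_0^1p_{N-2}>8\eta$, and let $F_T$ be $F$ plus an atom of mass $L/T^2$ at $T$. As $T\to\infty$, both the mass and the first moment of this atom tend to $0$. So $|F_T|<1/2$ eventually, and $\Delta_{F_T}(x)\to\Delta_F(x)$ for each fixed $x\in J$. On the other hand, integrating the lower bound in \eqref{e:twosided} over $(0,1/T)$ gives
\[
T\Delta_{F_T}(1/T)\le\eta+o(1)-2\eta<0 .
\]
We can therefore keep any finite set of strict signs of $\Delta_F$ and add a negative value closer to $0$. Still closer to $0$, the new function is positive again. Starting from $F=0$ and repeating, we obtain a measure $F$ and $k+1$ points of $J$ at which $\Delta_F$ alternates in sign.

Now let $V$ have the law obtained by placing the missing mass $1-|F|$ at a point $T'$. For fixed $x>0$, this atom's contribution to each coefficient of $v(x-xz)$ vanishes as $T'\to\infty$. Hence $h(x)\to h_F(x)$. Take $T'$ large and $R/C=W_0(0+)+h_F(0+)+\nu$. Then $CW-R$ alternates in sign at the same $k+1$ points, so it has at least $k$ zeros in $J$.
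\end{proof}

Next we show that the constant $\pi$ in (V4) is optimal. Recall that $\gamma_N$ is the supremum of those $\gamma$ for which (S) and $\lambda\nu\le\gamma$ guarantee at most two positive equilibria.

\begin{theorem}\label{t:gamma}
We have $\gamma_1=\gamma_2=\infty$ and $\frac14\sqrt{N/\ln N}\le\gamma_N<\infty$ for $N\ge3$. Moreover,
\[
\lim_{N\to\infty}\gamma_N\sqrt{\frac{\ln N}N}=\pi .
\]
\end{theorem}

\begin{proof}
Theorems \ref{t:eq} and \ref{t:many} give everything except the upper bound on the limit. Fix $c>\pi$ and $\lambda>1$. Choose $\omega=\omega_N$ with
\[
\omega\sim\frac\pi c\sqrt{\frac{\ln N}N},\qquad \sin\bigl((N+2)\arctan\omega\bigr)=1 .
\]
This is possible because the solutions of the second equation in $(0,1)$ are $O(1/N)$ apart. Let $V$ be the constant $m=2\pi/\omega$, so that $\nu=\pi/\omega\sim c\sqrt{N/\ln N}$.

At $x=1$, the Poisson summation formula gives, for $j\ge1$,
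\[
mu_j=m\sum_{k\ge0}p_j(km)=\sum_{k\in\mathbb Z}(1-ik\omega)^{-j-1}.
\]
In the notation of the proof of Theorem~\ref{t:h}, it follows that
\[
\delta=\sum_{k\in\mathbb Z}ik\omega\,(1-ik\omega)^{-N-2}.
\]
The terms $k=\pm1$ sum to $-2\omega(1+\omega^2)^{-(N+2)/2}=-\omega N^{-\pi^2/(2c^2)+o(1)}$. For $|k|\ge2$ and large $N$, Bernoulli's inequality gives
\[
(1+k^2\omega^2)^{-(N+2)/2}\le(1+4\omega^2)^{-(N+2)/2+2/\omega^2}(1+k^2)^{-2}.
\]
These terms total at most $\omega N^{-2\pi^2/c^2+o(1)}$ in absolute value, which is negligible. Thus
\[
(N+1)\delta=-N^{1/2-\pi^2/(2c^2)+o(1)}\to-\infty .
\]
Also $w\to1$ by \eqref{e:wQ}, and $(N-1)M/D\le2+4\nu/N$ by \eqref{e:lorden}. Hence $Q\to-\infty$, and $h''(1)<0$ for all large $N$.

Fix such an $N$ and take $S=0$, which satisfies (S). For small $\beta_1$ there is a service law with $\beta_2=2|h'(1)|(1-\beta_1)^2$, since this number exceeds $\beta_1^2$. By \eqref{e:W}, $W'(1)=0$, and
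\[
W''(1)=h''(1)+\frac{\beta_1\beta_2}{(1-\beta_1)^3}<0
\]
if $\beta_1$ is small enough. So $W$ has a strict local maximum at $1$. For $R/C$ slightly below $W(1)$, the equation $CW=R$ has a root close to $1$ on each side. It has a third, smaller root because $W(0+)=\infty$. All three lie in $(0,\lambda)$, so $\gamma_N\le\lambda\nu$. The upper limit is therefore at most $\lambda c$. Let $c\downarrow\pi$ and $\lambda\downarrow1$.
\end{proof}

The sign changes in this construction persist if $S=0$ is replaced by an exponential search time with a sufficiently large rate.

\subsection{The role of the search time}

1. Condition (S) cannot be omitted from Theorem~\ref{t:eq}, even for $N=1$. Take $\lambda=1$ and exponential service with mean $\varepsilon=e^{-T/4}$. Let $S=0$ with probability $\varepsilon$ and $S=T$ otherwise. Then
\[
W_0(x)=\frac{1-\alpha}x+\frac1{\alpha/\varepsilon-x}\ \longrightarrow\
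\begin{cases}1/x,&0<x<1/4,\\ 1/x+1/(1-x),&1/4<x<1,\end{cases}
\]
as $T\to\infty$. At $x=0.1,\,0.24,\,0.26,\,0.5,\,0.9$, the limit is alternately above and below $5$. For large $T$ and $R/C=5+\nu$ there are thus at least four positive equilibria.

2. The constant $2e^3$ is optimal for the convexity statement of Theorem~\ref{t:W0}. Given $L>2e^3$, let $S=3$ with probability $\varepsilon$ and $S=0$ otherwise, and take $\beta_1=E[S]/L$. At $x=1$, the right side of \eqref{e:G2} equals $3\varepsilon(1/L-1/(2e^3))+O(\varepsilon^2)$, which is negative for small $\varepsilon$. Then $W_0''(1)<0$ for large $\beta_2$. We do not claim that $2e^3$ is optimal for the number of equilibria.

\section{Conclusions and further research}\label{sec:end}

With finite second moments and condition (S), the bound of two positive equilibria holds for all vacation laws exactly when $N\le2$. For larger thresholds it holds for all vacation laws while $\lambda\nu$ stays below a critical value asymptotic to $\pi\sqrt{N/\ln N}$, and constant vacations show that this value is sharp. Under (S) and (V), the social optimum is unique whenever positive welfare is attainable.

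The exact value of $\gamma_N$ for a fixed $N\ge3$ remains open, as does a description of all vacation laws for which $h$ is convex for every $N$. We have not treated the observable cases, in which the orbit length also carries information about the remaining vacation time.

\end{document}
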